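# A Haugazeau-like reflection method on two crossing segments: finite termination for almost every angle

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Haugazeau-like averaged alternating reflections method is applied, with unit relaxation parameters, to two segments in the plane that cross at an interior point of each. Its behavior depends on the arithmetic of the crossing angle. For every starting point, the method terminates for almost every angle. Yet at each rational multiple of $\pi$ other than $\pi/2$, unless both sets are full lines, there is a nonempty open set of starting points from which it never terminates and has error of exact order $1/n$. The error is $O(1/n)$ for every angle and starting point.

*Keywords:* Best approximation problem; Diophantine approximation; Finite termination; Haugazeau's method; Reflection

## 1. Introduction

Our setting is the following:

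$$X=\mathbb C \text{ is the Euclidean plane, with } \langle u\mid v\rangle=\operatorname{Re}(u\bar v), \tag{1}$$

and

$$A=e^{i\theta}I_A,\qquad B=I_B,\qquad \theta\in\,]0,\pi[, \tag{2}$$

where $I_A$ and $I_B$ are fixed closed real intervals, possibly unbounded, that contain $0$ in their interiors.

Write $P_S$ for the projector onto a nonempty closed convex set $S$, and put $R_S=2P_S-I$ and $T=\frac12(R_AR_B+I)$. Iterating $T$ gives the method of *averaged alternating reflections* (AAR), also called the Douglas–Rachford method. To compute the projection of a point $x$ onto $C=A\cap B$, Bauschke, Combettes and Luke [4] combined $T$ with a construction of Haugazeau [9]. With unit relaxation parameters, their method of *Haugazeau-like averaged alternating reflections* (HAAR) is

$$y_0=x,\qquad y_{n+1}=P_{G_n\cap H_n}x, \tag{3}$$

where

$$G_n=\{y\mid\langle y-y_n\mid x-y_n\rangle\le0\},\qquad H_n=\{y\mid\langle y-Ty_n\mid y_n-Ty_n\rangle\le0\}.$$

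**Fact 1.1** (HAAR). *For any two intersecting closed convex sets in a Hilbert space, (3) is well defined and $\operatorname{Fix}T=C+N_{B-A}(0)\subset G_n\cap H_n$, where $N_{B-A}(0)$ is the normal cone. Furthermore, $y_n\to P_{\operatorname{Fix}T}x$ and $P_By_n\to P_Cx$.*

**Proof.** See [4, Fact 1.1 and Theorem 3.3], and [3] for the inclusion. □

Under (2), $\operatorname{Fix}T=\{0\}$. We say that HAAR *terminates* if $y_n=0$ for some $n$, in which case all later iterates vanish.

The numerical example in [4, Remark 3.4(i)] concerns two halfplanes. There HAAR finds the solution in two steps, while Dykstra's algorithm needs infinitely many. However, AAR also terminates on such sets. Dao, Dressler, Liao and Roshchina [7, Corollary 2.5], extending planar results of [5] by means of circle dynamics, proved this for all pairs of planar polyhedra with more than one common point. Crossing segments are different: near $0$, AAR follows a spiral with ratio $|\cos\theta|$ (see [1]). This suggests a question. *Does Haugazeau's modification produce finite termination on crossing segments?*

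The aim of this paper is to answer it. For each $x$, HAAR terminates for almost every $\theta$ (Theorem 4.1). If $\theta/\pi$ is rational, $\theta\ne\pi/2$, and the sets are not both lines, then termination fails on a nonempty open set of starting points, with error of exact order $1/n$ (Theorem 4.2).

The closest quantitative work is that of Pang [10]. For Haugazeau's algorithm under linear regularity, he obtained the rate $O(1/n)$ for the objective value and $O(1/\sqrt n)$ for the iterates, and showed by an example that the first rate occurs. Finite convergence of Dykstra's algorithm is studied in [2]. We know of no earlier result that ties the termination of a Haugazeau-type method to Diophantine properties of the data.

In Section 2, we reduce HAAR to a perturbed logistic recursion driven by a circle rotation, and deduce that $|y_n|=O(1/n)$. Section 3 controls the dependence of this recursion on $\theta$. The main results are proved in Section 4.

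## 2. Geometry near the crossing point

Assume that $x\ne0$, and let $\ell=\sup\{t\mid[-t,t]\subset I_A\cap I_B\}$. Set

$$v_n=y_n/x,\qquad w_n=\operatorname{Re}v_n,\qquad s_n=w_n-|v_n|^2,\qquad \delta_n=1-|1-v_n|^2=w_n+s_n.$$

Since $0$ and $y_{n+1}$ belong to $G_n$,

$$s_n\ge0,\qquad \delta_{n+1}\le\delta_n,\qquad |v_n|^2\le w_n\le\delta_n\le2w_n. \tag{4}$$

Expanding $\sin((\varphi+\theta)-\varphi)$ gives

$$(\forall\varphi\in\mathbb R)\quad|\cos\varphi|+|\cos(\varphi+\theta)|\ge\sin\theta. \tag{5}$$

**Proposition 2.1.** *Each $y_n$ is a continuous function of $x\in X\setminus\{0\}$.*

**Proof.** We have $y_1=Tx$. Let $n\ge1$ and suppose that $y_n$ is continuous. Where $y_n=0$, the continuity of $y_{n+1}$ follows from $|v_{n+1}|^2\le\delta_n$. Elsewhere, $G_n$ and $H_n$ are intersecting halfplanes, and their boundaries are distinct because $y_n\in\partial G_n\setminus H_n$. They therefore have a common interior point, so the projection onto their intersection depends continuously on the data. □

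**Proposition 2.2.** *Suppose that $0<|y_n|\le\ell$ and that $v_n=re^{i\varphi}$ with $r\in\mathbb R$. Set $c'=\cos(\varphi+\theta)$. Then:*

(i) *$v_{n+1}=r'e^{i(\varphi+\theta)}$, where $r'\in\mathbb R$ satisfies $r'=c'$ or $r'(c'-r\cos\theta)=s_n$;*

(ii) *if $s_n>0$ and $\delta_{n+1}<c'^2$, then $s_{n+1}>0$;*

(iii) *if $s_n=0$ and $\delta_n\le\frac15\sin^2\theta$, then $y_{n+1}=0$.*

**Proof.** (i) For $|y|\le\ell$ we have $R_AR_By=e^{2i\theta}y$, hence $Ty=\cos\theta\,e^{i\theta}y$ and $y-Ty=-i\sin\theta\,e^{i\theta}y$. Thus $\partial H_n=\mathbb Re^{i\theta}y_n$. Since $P_{G_n}x=y_n\notin H_n$, the point $y_{n+1}$ lies on this line. If it is interior to $G_n$, it is the point of the line nearest to $x$, and $r'=c'$. Otherwise $v_{n+1}-v_n\perp1-v_n$, which is the second alternative.

(ii) We have $r'^2\le\delta_{n+1}<c'^2$. So the second alternative holds, $r'\ne0$, and $s_{n+1}=r'(c'-r')\ne0$.

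(iii) Here $r=\cos\varphi$ and $|r|+|r'|\le2\sqrt{\delta_n}<\sin\theta$. By (5), $r'\ne c'$. The second alternative reads $r'\sin\theta\sin\varphi=0$, and $\sin\varphi\ne0$. □

**Definition 2.3.** An index $N$ is *admissible* if $y_N\ne0$ and $\delta_N\le\min\{\ell^2/|x|^2,\frac15\sin^2\theta\}$.

If HAAR does not terminate, every large index is admissible. Given an admissible $N$, we have $|y_n|\le\ell$ for all $n\ge N$. For such $n$ we may therefore write

$$v_n=r_ne^{i\varphi_n},\qquad r_n\in\mathbb R,\qquad\varphi_n=\varphi_N+(n-N)\theta,\qquad c_n=\cos\varphi_n. \tag{6}$$

Then $w_n=r_nc_n$ and $s_n=r_n(c_n-r_n)$.

**Theorem 2.4.** *Suppose that HAAR does not terminate and that $N$ is admissible. For every $n\ge N$, we have $c_n\ne0$, $z_n:=w_n/c_n^2\in\,]0,1[$, and*

$$w_{n+1}=\frac{w_n(1-w_n/c_n^2)}{1-b_nw_n},\qquad\text{where } b_n=\frac{\cos\theta}{c_nc_{n+1}}. \tag{7}$$

*Moreover, $\delta_n-\delta_{n+1}=|v_{n+1}-v_n|^2$.*

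**Proof.** By Proposition 2.2(iii), $s_n>0$ for all $n\ge N$. This gives the first two claims and excludes the first alternative in Proposition 2.2(i). The second alternative is (7), and its formulation as an orthogonality relation gives the last identity. □

We shall repeatedly use the quantities

$$m_n=\min\{|c_n|,|c_{n+1}|\},\qquad\varepsilon_n=\frac{w_n}{m_n},\qquad\Sigma_n=\sum_{h=N}^nc_h^{-2}.$$

**Proposition 2.5.** *Under the hypotheses of Theorem 2.4, the following hold for $n\ge N$.*

(i) $w_n\le121\,m_n^2$.

(ii) $w_n\Sigma_{n+1}\le250/\sin^2\theta$.

(iii) $\Sigma_{n+1}\ge(n-N+1)/(20m_n)$.

(iv) *If $j>n$ and $2w_n\le0.9\,c_h^2$ for $n\le h<j$, then*

$$w_n\le121\,c_j^2\exp\Big(8w_n\sum_{n\le h<j}c_h^{-2}\Big).$$

**Proof.** (i) We have

$$w_n(1-z_n)=r_{n+1}(c_{n+1}-r_n\cos\theta)\le c_{n+1}^2+|c_{n+1}|\sqrt{w_n}.$$

Consequently,

$$z_n\le0.9\quad\Longrightarrow\quad w_n\le121\,c_{n+1}^2. \tag{8}$$

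If $z_n>0.9$, then $|c_n|<\frac12\sin\theta$ by admissibility, so $m_n=|c_n|$ by (5). Since $w_n<c_n^2$ in both cases, (i) follows.

(ii) The distance from $v_h$ to the line $\mathbb Rv_{h+1}$ is $|r_h|\sin\theta$, and $|r_h|\ge\delta_h/(2|c_h|)$. Hence

$$\frac1{\delta_{h+1}}-\frac1{\delta_h}\ge\frac{|v_{h+1}-v_h|^2}{\delta_h^2}\ge\frac{\sin^2\theta}{4c_h^2}.$$

Sum over $N\le h<n$, and use (i) for the last two terms of $\Sigma_{n+1}$.

(iii) Take $h\in\{n,n+1\}$ with $|c_h|=m_n$. Divide $\mathbb R/\pi\mathbb Z$ into at most $5/m_n$ arcs of length at most $m_n$. One arc contains $q\theta$ for at least $(n-N+1)m_n/5$ integers $q\in[0,h-N]$. Subtracting the least of them, we obtain equally many $q\in[0,h-N]$ with $|c_{h-q}|\le2m_n$.

(iv) For $n\le h<j$, (4) gives $w_h\le2w_n$. Thus $z_h\le0.9$ and

$$1-z_h\ge e^{-3z_h}\ge e^{-6w_n/c_h^2},\qquad 0<1-b_hw_h\le1+w_n(c_h^{-2}+c_{h+1}^{-2}).$$

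Use these bounds in (7) for $n\le h\le j-2$, and then apply (8) at the index $j-1$. □

**Corollary 2.6.** *For every $\theta$ and $x$, we have $|y_n|=O(1/n)$.*

**Proof.** If HAAR does not terminate, Proposition 2.5(ii) and (iii) give

$$|v_n|\le\varepsilon_n\le\frac{5000}{(n-N+1)\sin^2\theta}. \tag{9}$$

□

## 3. Dependence on the angle

By Theorem 2.4, an infinite orbit must satisfy $w_n<c_n^2$ whenever the rotation comes close to a zero of the cosine. Such close approaches are plentiful. The difficulty is that a step with $z_n$ near $1$ makes $w_{n+1}$ very small, and so protects the orbit against later approaches. To show that this protection almost never lasts, we compare nearby angles.

Fix $x\ne0$, and let $\Omega$ be the set of angles for which HAAR does not terminate. Each $y_n$ is a semialgebraic function of $\cos\theta$, hence is analytic in $\theta$ off a finite set (see [6]). In particular, $\Omega$ is a Borel set. **In this section we assume that $\Omega$ has positive Lebesgue measure.**

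For each index, the angles at which it is admissible form a finite union of points and intervals, and these sets cover $\Omega$. So there are an index $N_0$ and a compact interval $J_0\subset\,]0,\pi[$, with $|\Omega\cap J_0|>0$, on which $N_0$ is admissible and $y_{N_0}$ is analytic. On $J_0$ we may take $\varphi_n(\theta)=\psi(\theta)+n\theta$ with $\psi$ analytic.

Put $\sigma=\frac1{32}\min_{J_0}\sin\theta$. Repeating the selection with a larger index $N$, and keeping $\psi$, we obtain a compact interval $J\subset J_0$ such that $\Omega_0=\Omega\cap J$ has positive measure and, on $J$,

$$w_N\text{ is analytic},\qquad11\sqrt{\delta_N}\le\sigma,\qquad(\forall n\ge N)\quad n/2\le\varphi_n'\le2n. \tag{10}$$

Constants implied by $O(\cdot)$ and $\lesssim$ may depend on these data. Any further dependence will be stated.

Write $d(t)=\operatorname{dist}(t,\pi\mathbb Z)$ and $\chi_n=\varphi_n-\pi/2$, so that

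$$\tfrac2\pi\,d(\chi_n)\le|c_n|=\sin d(\chi_n)\le d(\chi_n).$$

We begin with two statements about points on the circle.

**Fact 3.1.** *If $0,t_1,\dots,t_n$ are at mutual distances at least $\xi>0$ modulo $\pi$, then $\sum_hd(t_h)^{-2}\le4\xi^{-2}$.*

**Proof.** The sum is at most $2\sum_{h\ge1}(h\xi)^{-2}$. □

**Proposition 3.2.** *Let $\theta\in J$ and $n_0\ge N$. Let $p$ and $L\ge1$ be coprime integers, and set $\xi=|L\theta-p\pi|+\pi/(2L)$. Suppose that $j$ minimizes $d(\chi_n(\theta))$ over $n_0\le n<n_0+L$. Then $d(\chi_j(\theta))\le\xi$. If the interval $[\theta-2\xi/j,\theta+2\xi/j]$ lies in $J$, it contains a zero $\theta'$ of $c_j$ such that*

$$d(\chi_n(\theta'))\ge\tfrac12d((j-n)\theta)\qquad(n_0\le n<j).$$

**Proof.** The $L$ points $\chi_n(\theta)$ lie within $|L\theta-p\pi|$ of $L$ equally spaced points of $\mathbb R/\pi\mathbb Z$. This gives the first claim.

Suppose that $\chi_j(\theta)\equiv Y\in[0,\pi/2]$; the other sign is symmetric. Decrease $\theta$ until $\chi_j$ has decreased by $Y$. By (10), this requires a displacement of at most $2\xi/j$. For $n_0\le n<j$, we have $\chi_n(\theta)\equiv Y'\in[Y,\pi-Y]$. Since $0<\chi_n'<\chi_j'$, the function $\chi_n$ decreases by at most $Y$. Thus

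$$d(\chi_n(\theta'))\ge\min\{Y'-Y,\pi-Y'\}\ge\tfrac12\min\{Y'-Y,\pi-Y'+Y\}=\tfrac12d((j-n)\theta).\qquad\square$$

Now fix $\theta\in\Omega_0$. Quantities written without an argument are evaluated at $\theta$. Write (7) as $w_{n+1}=F_n(w_n,\theta)$, and let $\alpha_n=\partial_wF_n(w_n,\theta)$ and $\beta_n=\partial_\theta F_n(w_n,\theta)$. Define

$$D_N=w_N'(\theta),\qquad D_{n+1}=\alpha_nD_n+\beta_n,$$

$$e_n(\tau)=w_n(\theta+\tau)-w_n(\theta),\qquad E_n(\tau)=e_n(\tau)-D_n\tau.$$

*All assertions about $e_n(\tau)$ and $E_n(\tau)$ concern only those $\tau$ for which $\theta+\tau\in\Omega_0$.*

**Proposition 3.3.** *For $n\ge N$,*

$$w_{n+1}=(1+O(\varepsilon_n))\,w_n(1-z_n),\qquad\alpha_n=1-2z_n+O(\varepsilon_n),\qquad\beta_n=O(z_n+\varepsilon_n). \tag{11}$$

*If $|e_n(\tau)|\le\sigma m_n$ and $n|\tau|\le\sigma m_n$, then*

$$|E_{n+1}(\tau)-\alpha_nE_n(\tau)|\lesssim m_n^{-2}\big(|e_n(\tau)|+n\varepsilon_n|\tau|\big)^2. \tag{12}$$

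**Proof.** By Proposition 2.5(i) and (10), $w_n\le\sigma m_n$. Consider the rectangle of points $(w,\theta')\in\mathbb R\times J$ with $|w|\le2\sigma m_n$ and $n|\theta'-\theta|\le\sigma m_n$. On it, $|c_n|$ and $|c_{n+1}|$ stay within a factor $2$ of their values at $\theta$. By (5), $|b_n|\le8/(m_n\sin\theta)$ there, so $|b_nw|\le1/2$. Hence $F_n=w-w^2g$, where

$$g=\frac{c_n^{-2}-b_n}{1-b_nw},\qquad|\partial_w^p\partial_\theta^qg|\lesssim n^qm_n^{-2-p-q}\quad(p+q\le2).$$

Therefore

$$|\partial_w^2F_n|\lesssim m_n^{-2},\qquad|\partial_w\partial_\theta F_n|\lesssim n|w|m_n^{-3},\qquad|\partial_\theta^2F_n|\lesssim n^2w^2m_n^{-4}.$$

Taylor's formula, with $|w|\le w_n+|e_n(\tau)|$ and $n|\tau|\le m_n$, gives (12).

The first two relations in (11) follow from (7) and $b_nw_n=O(\varepsilon_n)$. Finally,

$$|\beta_n|\lesssim w_n^2\big(|(c_n^{-2})'|+|b_n'|\big)\lesssim nw_n^2\big(|c_n|^{-3}+m_n^{-2}\big)\le n\varepsilon_n(z_n+\varepsilon_n),$$

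and $n\varepsilon_n\lesssim1$ by (9). □

Call $\theta$ *$t$-dense* if $\Omega_0$ meets both $[\theta+r,\theta+2r]$ and $[\theta-2r,\theta-r]$ whenever $0<r\le t$. The next result is a variant of Glaeser's inequality for nonnegative functions [8].

**Proposition 3.4.** *Suppose that $\theta$ is $t$-dense and that $|E_n(\tau)|\le\Theta\tau^2$ for $|\tau|\le t$. Then $|D_n|\le4\sqrt{\Theta w_n}+4w_n/t$.*

**Proof.** Otherwise there is a $\tau$, of sign opposite to that of $D_n$, with $\theta+\tau\in\Omega_0$ and $2w_n/|D_n|\le|\tau|\le4w_n/|D_n|\le t$. Then

$$w_n(\theta+\tau)\le w_n-2w_n+16\Theta w_n^2/D_n^2<0,$$

contrary to (4). □

**Theorem 3.5.** *For almost every $\theta\in\Omega_0$, there is $\Gamma\ge1$ such that $\theta$ is $(1/\Gamma)$-dense and*

$$(\forall n>N)\qquad|E_n(\tau)|\le\Gamma\Sigma_n\tau^2\quad\text{for }|\tau|\le1/(\Gamma\Sigma_n). \tag{13}$$

**Proof.** Almost every $\theta\in\Omega_0$ is a Lebesgue density point of $\Omega_0$ and, by the Borel–Cantelli lemma, satisfies $\inf_{q\ge1}q^{4/3}d(q\theta)>0$. Fix such a $\theta$. It is $t$-dense for all small $t$. In this proof, constants may depend on $\theta$.

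*Summability of $(\varepsilon_n)$.* For $n>N$, Dirichlet's theorem gives coprime $p,L$ with $1\le L\le n-N$ and $|L\theta-p\pi|\le\pi/(n-N)$. Then $L\gtrsim n^{3/4}$. Proposition 3.2 gives $j\in[N,n]$ with $|c_j|\lesssim n^{-3/4}$, so $w_n\le2c_j^2\lesssim n^{-3/2}$. By Proposition 2.5(ii),

$$2\varepsilon_n\le w_n^{3/4}+w_n^{5/4}m_n^{-2}\lesssim n^{-9/8}+c_n^{-2}\Sigma_n^{-5/4}+c_{n+1}^{-2}\Sigma_{n+1}^{-5/4}.$$

The right side is summable, since $c_n^{-2}=\Sigma_n-\Sigma_{n-1}$. Hence $\sum\varepsilon_n<\infty$. By (11), all products of consecutive factors $|\alpha_h|$ are uniformly bounded.

*The remainder.* Set $\Lambda_n=\max\{1,|D_N|,\dots,|D_n|\}$. We claim that, for a sufficiently large constant $\Gamma_0$,

$$|E_{n+1}(\tau)|\le\Gamma_0\Lambda_n^2\Sigma_{n+1}\tau^2\quad\text{for }|\tau|\le1/(\Gamma_0\Lambda_n\Sigma_{n+1}). \tag{14}$$

Fix $n$ and such a $\tau$. Since $|E_N(\tau)|\lesssim\tau^2$, we have $|E_N(\tau)|\le\Lambda_n|\tau|$ for large $\Gamma_0$. Suppose that $|E_h(\tau)|\le\Lambda_n|\tau|$ for $N\le h\le j$, where $j\le n$. For these $h$,

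$$|e_h(\tau)|\le2\Lambda_n|\tau|\le2m_h^2/\Gamma_0,\qquad h|\tau|\le20Nm_h/\Gamma_0,$$

the latter by Proposition 2.5(iii). So (12) applies when $\Gamma_0\ge20N/\sigma$. Together with (9), it gives

$$|E_{h+1}(\tau)|\le|\alpha_h||E_h(\tau)|+O(m_h^{-2}\Lambda_n^2\tau^2).$$

Summing, we get $|E_{j+1}(\tau)|\lesssim\Lambda_n^2\Sigma_{j+1}\tau^2$, with a constant independent of $\Gamma_0$. For large $\Gamma_0$, therefore,

$$|E_{j+1}(\tau)|\le\Gamma_0\Lambda_n^2\Sigma_{j+1}\tau^2\le\Lambda_n|\tau|.$$

Induction on $j$ proves (14).

*Boundedness of $(\Lambda_n)$.* By (11) and Proposition 2.5(ii), $w_{n+1}\Sigma_{n+1}\lesssim1-z_n$. For large $n$, Proposition 3.4 and (14) thus give

$$|D_{n+1}|\lesssim\Lambda_n\sqrt{1-z_n}.$$

So there is $\kappa\in\,]0,1/2]$ such that $|D_{n+1}|\le\Lambda_n$ whenever $n$ is large and $z_n>1-\kappa$. If instead $z_n\le1-\kappa$, then $|1-2z_n|\le1-2\kappa z_n$, and (11) gives

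$$|D_{n+1}|\le(1-2\kappa z_n)\Lambda_n+O(z_n)+O(\varepsilon_n\Lambda_n).$$

In both cases, $\Lambda_{n+1}\le(1+O(\varepsilon_n))\max\{\Lambda_n,\Lambda_*\}$ for a constant $\Lambda_*$. Thus $(\Lambda_n)$ is bounded, and (13) follows from (14). □

The next corollary carries this control through one very close approach, with constants that do not depend on how close it is.

**Corollary 3.6.** *Given $\Gamma,\Gamma'\ge1$, there are $\omega\in\,]0,1/2]$ and $k_0$ with the following property. Suppose that $\theta\in\Omega_0$ satisfies the conclusion of Theorem 3.5 with constant $\Gamma$, and that*

$$k\ge k_0,\qquad\Sigma_{k-1}\le\Gamma'k^2,\qquad|c_k|\le1/k.$$

*Set $\rho=\sqrt{w_{k+1}(\theta)}$. Then $\frac12\rho^2\le w_{k+1}(\theta')\le\frac32\rho^2$ for all $\theta'\in\Omega_0$ with $|\theta'-\theta|\le\omega\rho/k$.*

**Proof.** Here constants may depend on $\Gamma$ and $\Gamma'$. Put $m=|c_k|$. For large $k$, (5) gives $m_{k-1}=m_k=m$. By Proposition 2.5(i) and (4), $w_n\lesssim m^2$ for $n\in\{k-1,k,k+1\}$.

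Set $t=\sigma m/(\Gamma\Gamma'k)$. We show that, for these three indices,

$$|E_n(\tau)|\lesssim k^2\tau^2\quad(|\tau|\le t),\qquad|D_n|\lesssim k\sqrt{w_n}. \tag{15}$$

The first estimate implies the second, by Proposition 3.4. For $n=k-1$, the first follows from (13). If (15) holds for some $n\in\{k-1,k\}$, then for $|\tau|\le t$,

$$|e_n(\tau)|\lesssim km|\tau|\le m^2,\qquad n\varepsilon_n\lesssim km.$$

So (12) applies for large $k$ and yields $|E_{n+1}(\tau)|\lesssim k^2\tau^2$. This proves (15).

Finally, $\rho\lesssim m$. For small $\omega$ and $|\tau|\le\omega\rho/k$, we therefore have $|\tau|\le t$ and $|e_{k+1}(\tau)|\lesssim\omega\rho^2$. It remains to choose $\omega$ small enough. □

## 4. Main results

**Theorem 4.1** (almost every angle). *For every $x\in X$, HAAR terminates for Lebesgue-almost every $\theta\in\,]0,\pi[$.*

**Proof.** The case $x=0$ is trivial. Suppose that $x\neq0$ and $|\Omega|>0$, and adopt the notation of Section 3. We shall use one close approach, at a time $k$, to make $w_{k+1}$ small and stable under a change of angle. We then steer a second approach to a distance that the orbit cannot survive.

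By Theorem 3.5, Lebesgue's density theorem and Egorov's theorem, there are sets $\Omega_0\supset\Omega_1\supset\Omega_2\supset\Omega_3$ of positive measure with the following properties. The set $\Omega_1$ lies in a compact subset of the interior of $J$, the conclusion of Theorem 3.5 holds on $\Omega_1$ with a single constant $\Gamma$, and:

**(D)** For each $\lambda>0$ there is $r_\lambda>0$ such that, if $h\in\{1,2,3\}$, $\theta\in\Omega_h$ and $0<r\le r_\lambda$, then every subinterval of $[\theta-r,\theta+r]$ of length at least $\lambda r$ meets $\Omega_{h-1}$.

We use (D) three times, with fixed ratios $\lambda$ and with radii that tend to $0$ as $k\to\infty$.

*Step 1: an isolated approach.* Fix $a\in\,]0,1[$ with $50a<|\Omega_3|$, and let $V$ be a large integer. For small $\xi$, the set $\{\theta\in J\mid d(q\theta)<\xi\}$ has measure at most $2\xi$. By (10), the set $\{\theta\in J\mid d(\chi_n(\theta))\le\xi\}$ has measure at most $16\xi$. Hence some $\theta_3\in\Omega_3$ satisfies

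$$d(q\theta_3)\ge a/V\quad(1\le q\le V),\qquad d(\chi_n(\theta_3))>3/V\quad(N\le n\le aV).$$

Let $L$ be the least positive integer with $d(L\theta_3)<a/V$. Then $V<L\le\pi V/a$, the upper bound being Dirichlet's. By minimality, $L$ is coprime to the integer nearest to $L\theta_3/\pi$.

Apply Proposition 3.2 with $n_0=N$; here $\xi\le3/V$. We obtain an index $k$ with $aV<k<N+L$, and a zero $\theta_*$ of $c_k$, such that

$$|\theta_*-\theta_3|\le6/(Vk),\qquad d(q\theta_*)\ge a_0/k\quad(1\le q\le k-N), \tag{16}$$

where $a_0=a^2/2$. We have used $d(q\theta_*)=d(\chi_{k-q}(\theta_*))$. As $V\to\infty$, we have $k\to\infty$, while $k^2|\theta_*-\theta_3|$ stays bounded. All assertions below are for sufficiently large $k$.

*Step 2: a window on which $w_{k+1}$ is stable.* Let $\omega$ be given by Corollary 3.6 for $\Gamma$ and $\Gamma'=40/a_0^2$. Set

$$M=\lceil50/\omega\rceil,\qquad\eta=a_0/(20M^2).$$

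Call an integer $q\in[1,Mk]$ *resonant* if $|q\theta_*-p\pi|<a_0/(Mk)$ for some integer $p$. By (16), a resonant $q$ exceeds $k-N$. Two resonant pairs satisfy $\pi|pq'-p'q|<2a_0$, so they define the same fraction. Thus the numbers $q\theta_*-p\pi$ are all nonnegative or all nonpositive. We treat the first case; in the second, the interval $U$ below is reflected about $\theta_*$. Put

$$U=[\theta_*+\eta/k^2,\ \theta_*+4\eta/k^2],\qquad u=u(\theta)=k(\theta-\theta_*).$$

For $\theta\in U$, the residue of $\chi_k(\theta)$ modulo $\pi$ lies in $[0.99u,1.01u]$. We claim that

$$d(q\theta)\ge0.9\max\{1,q/k\}\,u,\qquad d(\chi_{k+q}(\theta))\ge0.9u\qquad(1\le q\le Mk). \tag{17}$$

If $q$ is resonant, then $q\theta-p\pi$ is small and at least $qu/k$. It has the same sign as the residue of $\chi_k$, and both bounds follow. If $q$ is not resonant, then $d(q\theta)\ge a_0/(Mk)-Mu\ge4Mu$, and both bounds follow again.

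Next, (16) and $u\le a_0/(5k)$ show that $0,\chi_N(\theta),\dots,\chi_{k-1}(\theta)$ are at mutual distances at least $a_0/(2k)$ modulo $\pi$. By Fact 3.1, $\Sigma_{k-1}\le\Gamma'k^2$ on $U$. Also, (9), (11) and $z_k(1-z_k)\le1/4$ give

$$w_{k+1}\le0.3\,u^2\quad\text{on }U\cap\Omega_0. \tag{18}$$

By (D) at $\theta_3$, the middle third of $U$ contains a point $\theta_2\in\Omega_2$. Set

$$\rho=\sqrt{w_{k+1}(\theta_2)},\qquad W=[\theta_2-\omega\rho/k,\ \theta_2+\omega\rho/k].$$

By (18), $\rho\le2\eta/k$. Hence $W\subset U$, and $u\ge\rho/2$ on $W$. Corollary 3.6 gives

$$\tfrac12\rho^2\le w_{k+1}\le\tfrac32\rho^2\quad\text{on }W\cap\Omega_0. \tag{19}$$

*Step 3: a rotation that fills the circle at scale $\rho$.* For $\theta\in W$, let $L(\theta)$ be the least integer $q>Mk$ with $d(q\theta)<5\rho$, and let $p(\theta)$ be the integer nearest to $L(\theta)\theta/\pi$.

These two integers are coprime. Indeed, suppose that $h\ge2$ divides both, and put $q=L(\theta)/h$. Then $d(q\theta)=d(L(\theta)\theta)/h<5\rho$, so $q\le Mk$ by minimality. Now (17) gives

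$$d(L(\theta)\theta)\ge0.9\,L(\theta)u/k\ge0.45M\rho>5\rho,$$

which is impossible.

We claim that there is $\theta_1\in\Omega_1$ with

$$|\theta_1-\theta_2|\le15\rho/(Mk),\qquad L(\theta_1)\ge1/(5\rho). \tag{20}$$

Write $L_2=L(\theta_2)$ and $p_2=p(\theta_2)$. If $L_2\ge1/(5\rho)$, take $\theta_1=\theta_2$. Otherwise, consider the interval $\{\theta\mid5\rho\le L_2\theta-p_2\pi\le10\rho\}$. It has length $5\rho/L_2$ and lies within $15\rho/L_2$ of $\theta_2$, hence in $W$. By (D), it contains a point $\theta_1\in\Omega_1$. Since $L(\theta_1)\ne L_2$, the reduced fractions $p(\theta_1)/L(\theta_1)$ and $p_2/L_2$ differ. Therefore

$$\pi\le5\rho L_2+10\rho L(\theta_1)<1+10\rho L(\theta_1),$$

which proves (20).

By (17) and the definition of $L(\theta_1)$, for $1\le q<L(\theta_1)$ we have

$$d(q\theta_1)\ge0.45\rho,\qquad\text{and}\qquad d(q\theta_1)\ge5\rho\ \text{ if }q>Mk. \tag{21}$$

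*Step 4: the second approach.* Apply Proposition 3.2 at $\theta_1$, with $L=L(\theta_1)$ and $n_0=(M+1)k+1$; here $\xi\le13\rho$. We obtain $j\in[n_0,n_0+L[$ and a zero $\theta'$ of $c_j$ with $|\theta'-\theta_1|\le26\rho/j$.

Let $\zeta\in\,]0,1/80]$ be an absolute constant, specified below. By (D) at $\theta_1$, there is $\theta_0\in\Omega_0$ with $|\theta_0-\theta'|\le\zeta\rho/j$. Then $|\theta_0-\theta_2|\le42\rho/(Mk)$, so $\theta_0\in W$. From now on, quantities without an argument are evaluated at $\theta_0$. By (10),

$$|c_j|\le d(\chi_j)\le2\zeta\rho\le\rho/40\le u/20.$$

For $k<n<n_0$, (17) gives $d(\chi_n)\ge0.9u$. For $n_0\le n<j$, put $q=j-n$. Proposition 3.2 and (21) give

$$d(\chi_n)\ge\tfrac12d(q\theta_1)-\rho/40\ge0.4\,d(q\theta_1). \tag{22}$$

If $q>Mk$, this is at least $2\rho$. If $q\le Mk$, then (17) gives $d(\chi_n)\ge d(q\theta_0)-d(\chi_j)\ge0.85u$. Since $2w_{k+1}\le\min\{0.6u^2,3\rho^2\}$ by (18) and (19), and since $u$ and $\rho$ are small, we conclude that

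$$2w_{k+1}\le0.9\,c_n^2\qquad(k<n<j).$$

Apply Fact 3.1 to the points $\chi_n$ with $k<n<n_0$, using (17). Apply it also to the points $q\theta_1$ with $1\le q<L$, using (21). In view of (22), we obtain

$$\sum_{k<n<j}c_n^{-2}\le\frac{\pi^2}{4}\cdot\frac{4}{(0.45\rho)^2}\,\big(1+0.4^{-2}\big)\le\frac{400}{\rho^2}.$$

Proposition 2.5(iv) and (19) now yield

$$\tfrac12\rho^2\le w_{k+1}\le121\,e^{4800}(2\zeta\rho)^2.$$

This is false if $\zeta$ is chosen at the outset so that $968\,e^{4800}\zeta^2<1$. Hence $|\Omega|=0$. □

We now characterize the angles at which the bound of Corollary 2.6 is attained along an entire orbit.

**Theorem 4.2** (rational angles). *Suppose that $A$ and $B$ are not both lines and that $\theta\ne\pi/2$. Then the following are equivalent.*

(i) *$\theta/\pi$ is rational.*

(ii) *For all $x$ in some nonempty open set, $0<\liminf n|y_n|\le\limsup n|y_n|<\infty$.*

(iii) *For some $x$, $\liminf n|y_n|>0$.*

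**Proof.** Clearly (ii) implies (iii).

(iii)⇒(i): Suppose that $\theta/\pi$ is irrational and that HAAR does not terminate. The phases $\varphi_n$ are equidistributed modulo $\pi$ and $1/\cos^2$ is not integrable, so $\Sigma_n/n\to\infty$. By Proposition 2.5(ii), $nw_n\to0$. Since $|v_n|=w_n/|c_n|$, (5) gives $\liminf n|y_n|=0$.

(i)⇒(ii): Write $\theta=\pi p/q$ in lowest terms, so that $q\ge3$. After a dilation and possibly a change of sign, $\ell=1$ and $1$ is the right endpoint of $I_A$ or of $I_B$. Define

$$(f,\nu)=\begin{cases}(\cos\theta\,e^{i\theta},\ 1-\cos\theta\,e^{i\theta}),&\text{if }\sup I_B=1;\\(\cos\theta,\ -i\sin\theta),&\text{otherwise.}\end{cases}$$

Then $f\perp\nu$, $|f|=|\cos\theta|$ and $|\nu|=\sin\theta$. For $y=f+t\nu$ with $t\ge1$, the pair $(P_By,P_AR_By)$ equals $(1,f)$ in the first case and $(f,e^{i\theta})$ in the second. In both cases $Ty=y-P_By+P_AR_By=y-\nu$.

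Let $t_0=|\cot\theta|\tan(\pi/(2q))\in\,]0,1[$, and take $x=f+(N+t_0)\nu$ for a large integer $N$. By induction, $y_n=x-n\nu$ for $n\le N$. Thus $y_N=f+t_0\nu$ is independent of $N$, and $0<|y_N|<1$.

Set $\varphi_N=\arg v_N$, define $\varphi_n$ and $c_n$ as in (6), and let $c_*=\min_{N\le n<N+q}|c_n|$. As $N\to\infty$, we have $\delta_N\to0$ and $\varphi_N\to\pm(\pi/2-\pi/(2q))$. Hence both $c_*$ and $|c_N|$ tend to $\sin(\pi/(2q))$. We may therefore fix $N$ so that

$$y_N\ne0,\qquad\delta_N<c_*^2,\qquad2|c_N||y_N|<2c_*-\sqrt{\delta_N}. \tag{23}$$

By Proposition 2.1, (23) holds for a nonempty open set of starting points. Take any of them.

We show by induction that $s_n>0$ and $|y_n|<1$ for all $n\ge N$. For $n=N$, this follows from (4) and (23). If it holds up to $n$, then Proposition 2.2(i) and (ii) give $v_{n+1}\in\mathbb Re^{i\varphi_{n+1}}$ and $s_{n+1}>0$. Moreover,

$$|v_{n+1}|\big(2c_*-\sqrt{\delta_N}\big)\le2w_{n+1}-|v_{n+1}|^2=\delta_{n+1}\le2|c_N||v_N|,$$

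so $|y_{n+1}|<1$ by (23). In particular, HAAR does not terminate.

Since $|c_n|\ge c_*$, the quantities $|v_n|$ and $\delta_n$ are comparable. Theorem 2.4, applied from a later index, gives $\delta_n-\delta_{n+1}=O(\delta_n^2)$. Hence $1/\delta_{n+1}-1/\delta_n$ is bounded, and $\liminf n|y_n|>0$. The upper bound is Corollary 2.6. □

The exceptional angles in Theorem 4.1 need not be rational multiples of $\pi$.

**Proposition 4.3.** *Suppose that $I_A=\mathbb R$, $I_B=[-1,1]$, $\theta\in\,]\pi/4,\pi/2[$, and $\theta/\pi$ is irrational. Then HAAR fails to terminate for some $x\in A$.*

**Proof.** Take $x=e^{i\theta}/r$ with $0<r\le\cos\theta$. Then $P_Bx=1$ and $y_1=e^{2i\theta}$, so $v_1=re^{i\theta}$ and $s_1=r(\cos\theta-r)$. At $r=\cos\theta$, the first alternative in Proposition 2.2(i) would place $y_2$ outside $G_1$, because $\cos2\theta<0$. So $y_2=0$ there.

By continuity, $\delta_2\le\min\{|x|^{-2},\frac15\sin^2\theta\}$ for $r$ in some open interval $Z_0$ with right endpoint $\cos\theta$. On $Z_0$, we have $|y_n|\le1$ and $v_n\in\mathbb Re^{in\theta}$ for all $n\ge1$. The numbers $c_n=\cos n\theta$ are nonzero and independent of $r$.

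Call $(Z,t,n)$ *good* if $Z\subset Z_0$ is an open interval with endpoint $t$, the functions $s_1,\dots,s_n$ are positive on $Z$, and $y_{n+1}=0$ at $r=t$. The triple $(Z_0,\cos\theta,1)$ is good.

Let $(Z,t,n)$ be good. If every $s_h$ with $h\ge1$ is positive on $Z$, we are done. Otherwise, let $n'>n$ be the first index for which $s_{n'}$ vanishes somewhere in $Z$. Near $t$ we have $\delta_{n+1}<\min_{h\le n'}c_h^2$, so Proposition 2.2(ii) shows that $s_{n'}>0$ at the points of $Z$ near $t$. Let $t'\in Z$ be the zero of $s_{n'}$ nearest to $t$. By Proposition 2.2(iii), $y_{n'+1}=0$ at $t'$. If $Z'$ is the open interval between $t'$ and $(t+t')/2$, then $(Z',t',n')$ is good and $\overline{Z'}\subset Z$.

If this construction never stops, the nested intervals have a common point, at which $s_n>0$ for all $n\ge1$. □

**Remark 4.4.** We close with some consequences and limitations.

(i) By Theorem 4.1 and Fubini's theorem, for almost every angle HAAR terminates from almost every starting point. We do not know whether this holds whenever $\theta/\pi$ is irrational. The proof gives no bound on the number of steps.

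(ii) The results are visible in the sequence $(P_By_n)$ that one monitors in practice. For large $n$, $P_By_n=\operatorname{Re}y_n$, and consecutive iterates lie on lines through $0$ at angle $\theta$. Hence $(P_By_n)$ is eventually zero if and only if HAAR terminates. In Theorem 4.2(ii), $|P_By_n|+|P_By_{n+1}|$ has exact order $1/n$.

(iii) Two full lines must be excluded from Theorem 4.2. For them, with $\theta\le\pi/2$, we have $v_1=\cos\theta\,e^{i\theta}$. Suppose that $v_n=\cos(n\theta)e^{in\theta}$ with $0<n\theta<\pi/2$. The point of $\partial H_n$ nearest to $x$ lies in $G_n$ exactly when $(n+1)\theta\le\pi/2$, and in that case the formula persists. Otherwise Proposition 2.2(i) gives $y_{n+1}=0$. Thus HAAR terminates in exactly $\lceil\pi/(2\theta)\rceil$ steps from every $x\ne0$. At $\theta=\pi/4$, the angle of the example in [4], two steps suffice. By Theorem 4.2, truncating either line, however far from the solution, creates an open set of starting points with error of order $1/n$.

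(iv) The results apply to crossing segments in any real Hilbert space. If $Y$ is the plane spanned by $A$ and $B$, then $\operatorname{Fix}T=Y^\perp$, and $y_n-P_{Y^\perp}x$ is the planar HAAR sequence started at $P_Yx$.
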